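# Bayes Estimators Common to All Spherically Symmetric, Convex Losses in Smooth Positive Location Families

Claude

*Autonomous unpublished manuscript*

## Summary

A location parameter $\theta\in\mathbb R^n$ is estimated from a sample, under the flat prior and a loss $W(\|\theta-a\|)$ with $W$ convex, differentiable and non-decreasing. We consider positive $C^3$ error densities that vanish at infinity and have a finite mean. We find all those for which one estimator is Bayes for every $W$ at every sample size. They are products of a normal factor and factors $\exp(-c\sum_\xi e^{\xi^Tx})$, with $\xi$ running over the vertices of a simplex, subject to a direct sum condition and a transitivity condition. For $n\ge2$ the list includes models in which no posterior is centrally symmetric. If the density is also strictly log-concave with faster than exponential decay, samples of size three already force this form, and samples of size two do not. In even dimensions $n\ge6$, agreement under all even powers of the distance up to the $n$th does not force it.

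*Key words and phrases:* Bayes estimation, spherically symmetric loss, universal estimator, location family, simplex.

## 1. Introduction

Umbach [7] characterizes Bayes estimates in $\mathbb R^n$ for the losses $W(\|\theta-a\|)$, where $W\ge0$ is convex, differentiable, non-decreasing and non-constant. Suppose the posterior has a density $p$ and the posterior risk of every action is finite. His Theorem 1 then says that $a$ is a Bayes estimate if and only if

$$\int W'(\|\theta-a\|)\frac{\theta-a}{\|\theta-a\|}\,p(\theta)\,d\theta=0. \tag{1.1}$$

His Theorem 4 deduces that the centre of an elliptically symmetric posterior is a Bayes estimate for all such $W$ at once.

Here we determine how far that conclusion extends among smooth positive location families. It extends beyond central symmetry. Let $\xi_0,\dots,\xi_n$ be the vertices of a regular simplex inscribed in the unit sphere, and let the error density be proportional to $\exp(-\sum_v e^{\xi_v^Tx})$. For any sample $x_1,\dots,x_N$, the estimate

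$$\hat\theta=\frac n{n+1}\sum_{v=0}^n\xi_v\log\sum_{i=1}^Ne^{\xi_v^Tx_i}$$

is Bayes under the flat prior for every $W$ of finite risk. Yet for $n\ge2$ the posterior is never centrally symmetric. Our main result, Theorem 2, shows that under assumption (1.2) below every example is assembled from normal factors and vertex-transitive simplices.

The closest earlier work is that of Rukhin, from whom we take the word *universal*. He describes models whose generalized Bayes estimator is common to all even losses, for a real parameter in [4], [5] and for a vector parameter in [6]. That requirement leads to centrally symmetric posteriors. We claim no novelty for the centrally symmetric members of our list, which on the line are the normal and hyperbolic cosine laws. For $n\ge2$, spherically symmetric losses impose only one vector equation on each sphere, so the pointwise equation of symmetry is not available. This vector equation is the "balance law" used for the heat equation by Magnanini and Sakaguchi [3].

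The observations are independent with density $f(x-\theta)$. Throughout we assume

$$f\propto e^{-V},\qquad V\in C^3(\mathbb R^n),\qquad \lim_{\|x\|\to\infty}V(x)=\infty,\qquad \int\|x\|f(x)\,dx<\infty. \tag{1.2}$$

The flat prior then gives a proper posterior with finite mean. Call $f$ *$N$-universal* if, for every sample of size $N$, one point minimizes the posterior risk for every $W$ as above whose posterior risk is everywhere finite. We study two conditions.

**(I)** $f$ is $N$-universal for every $N$.

**(II)** $V$ is strictly convex, $V(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $f$ is $N$-universal for some $N\ge3$.

Translating $f$ affects neither condition, so we take $V(0)=\min V=0$. Densities with zeros are not treated. We write $d\omega$ for the uniform probability on the unit sphere and $\delta_\zeta$ for the unit mass at $\zeta$.

Section 2 represents $V$ as a quadratic plus a mixture of exponentials. Section 3 shows that the exponents form simplices. Section 4 gives the classification, using a result on random walks proved in the Appendix. Section 5 gives examples and a lower bound on the degree of the losses needed to detect universality.

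## 2. The balance problem

Call a continuous function $p$ *balanced about $a$* if

$$\beta(r)=\int\omega\,p(a+r\omega)\,d\omega=0\qquad\text{for all }r>0.$$

**LEMMA 1.** *Let $p\propto e^{-\Psi}$ be a density with finite mean, where $\Psi\in C^3$. Then $a$ is a Bayes estimate for all $W$ of finite risk if and only if $p$ is balanced about $a$. In that case $a$ is the mean of $p$, and $\nabla\Psi(a)=\nabla\Delta\Psi(a)=0$.*

PROOF. Condition (1.1) reads $\int_0^\infty W'(r)r^{n-1}\beta(r)\,dr=0$, so balance is sufficient. Conversely, let $W'$ tend boundedly to the indicator of $(s,\infty)$. Then $\int_s^\infty r^{n-1}\beta(r)\,dr=0$ for every $s>0$, so $\beta=0$. The statement about the mean follows in polar coordinates. Finally,

$$\beta(r)=\frac rn\nabla p(a)+\frac{r^3}{2n(n+2)}\nabla\Delta p(a)+o(r^3),$$

and $\nabla\Delta p=-p\,\nabla\Delta\Psi$ at a critical point. ∎

For a sample $z=(z_1,\dots,z_N)$ put $\Psi_z(u)=\sum_iV(z_i+u)$. The posterior density of $-\theta$ is proportional to $e^{-\Psi_z}$. Thus $f$ is $N$-universal exactly when each $e^{-\Psi_z}$ is balanced about some point. Under (II), $\Psi_z$ has only one critical point, so

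$$\sum_{i=1}^N\nabla V(z_i)=0\quad\Longrightarrow\quad e^{-\Psi_z}\text{ is balanced about }0. \tag{2.1}$$

**LEMMA 2.** *Under (I) or (II), the Hessian of $V$ is positive definite at some point, and $\nabla\Delta V=M\nabla V$ for a constant matrix $M$.*

PROOF. Choose $R$ with $V(x)\ge2$ for $\|x\|\ge R$. For $\|y\|<1/R$, let $z(y)$ minimize $V(x)-y^Tx$ over $\|x\|\le R$. Comparison with $x=0$ gives $V(z(y))<1$. Hence $z(y)$ is interior, $\nabla V(z(y))=y$, and the Hessian there is positive semidefinite.

For almost every $y$ this Hessian is nonsingular, by Sard's theorem. For almost every $y$ the minimizer is also unique, since each minimizer is a subgradient of the convex function $y\mapsto\max_{\|x\|\le R}(y^Tx-V(x))$. Fix $y$ with both properties and set

$$\Phi(u)=V(z(y)+u)+V(z(-y)+u).$$

We have $\Phi(0)<2$, while $\Phi(u)\ge2$ if either argument leaves the ball. It follows that $\Phi$ has its unique global minimum at $0$, with positive definite Hessian.

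Assume (I), and let $z$ be a sample of any size with $\nabla\Psi_z(0)=0$. For each positive integer $k$, the function $k\Phi+\Psi_z$ is a sum of translates of $V$. So $e^{-k\Phi-\Psi_z}$ is balanced about its mean $a_k$, which is a critical point. By Laplace's method $a_k\to0$. For large $k$, the function $k\Phi+\Psi_z$ is strictly convex on a fixed ball about its critical point $0$. Hence $a_k=0$ for all $k\ge k_0$, say.

Polynomials divisible by $t^{k_0}$ approximate $1$ uniformly on compact subsets of $(0,\infty)$. Taking $t=e^{-\Phi}$, we conclude that $e^{-\Psi_z}$ is balanced about $0$. By Lemma 1,

$$\sum_i\nabla V(z_i)=0\quad\Longrightarrow\quad\sum_i\nabla\Delta V(z_i)=0. \tag{2.2}$$

The range of $\nabla V$ contains a ball about $0$, so every $y\in\mathbb R^n$ is a finite sum $\sum\nabla V(z_i)$. Put $h(y)=\sum\nabla\Delta V(z_i)$. Appending a representation of $-y$ and using (2.2) shows that $h$ is well defined. It is additive and bounded near $0$, hence linear.

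Under (II) we argue as in Gauss's characterization of the normal law. The map $\nabla V$ is a homeomorphism of $\mathbb R^n$. Put $h=\nabla\Delta V\circ(\nabla V)^{-1}$. By (2.1) and Lemma 1, $\sum_1^Nh(y_i)=0$ whenever $\sum_1^Ny_i=0$. This gives in turn that $h(0)=0$, that $h$ is odd and, as $N\ge3$, that $h$ is additive. Being continuous, $h$ is linear. ∎

We use the following representation theorem (Caffarelli and Littman [1]; it is elementary for $d=1$). For $\lambda>0$, every non-negative solution of $\Delta v=\lambda v$ on $\mathbb R^d$ has the form $v(x)=\int e^{\xi^Tx}d\mu(\xi)$, where $\mu$ is a finite non-negative measure on the sphere $\|\xi\|^2=\lambda$.

**LEMMA 3.** *Under (I) or (II) there is a direct sum $\mathbb R^n=E_0\oplus\bigoplus_{\lambda>0}E_\lambda$, not necessarily orthogonal, such that*

$$V(x)=\mathrm{const}+\tfrac12x^TQx+\sum_{\lambda>0}\int e^{\xi^Tx}d\mu_\lambda(\xi).$$

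*Here $Q$ is positive semidefinite with range $E_0$. Each $\mu_\lambda$ is a finite non-negative measure on $\|\xi\|^2=\lambda$, its support spans $E_\lambda$, and $\int\xi\,d\mu_\lambda=0$. Moreover, (I) implies (II).*

PROOF. Let $H(x)$ be the Hessian of $V$. Then $MH(x)$ is the Hessian of $\Delta V$, so it is symmetric. Taking $x$ with $H(x)$ positive definite shows that $M$ is diagonalizable with real eigenvalues.

Let $P_\lambda$ be the spectral projections of $M$, with ranges $E_\lambda$. They are polynomials in $M$, so each $P_\lambda H(x)$ is symmetric. Hence $P_\lambda\nabla V=\nabla V_\lambda$ for a function $V_\lambda$ with $V_\lambda(0)=0$, and

$$V=\sum_\lambda V_\lambda,\qquad \Delta V_\lambda=\lambda V_\lambda+\mathrm{const}.$$

The function $V_\lambda$ depends only on the orthogonal projection of $x$ on $E_\lambda$. These projections can be prescribed independently, because the sum is direct. So $V_\lambda$, as a function on $E_\lambda$, is non-negative and tends to infinity.

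If $\lambda=0$, then $V_0$ differs by a quadratic from a harmonic function that is bounded below by $-C(1+\|x\|^2)$. By Liouville's theorem $V_0$ is a polynomial of degree at most two. It is therefore a positive definite quadratic form on $E_0$.

If $\lambda\ne0$, add a constant to $V_\lambda$ to obtain $v$ with $\Delta v=\lambda v$. For $\lambda<0$, the spherical means of $v$ in $E_\lambda$ are a multiple of those of $\cos(\sqrt{-\lambda}\,x_1)$. They are thus bounded, which is impossible. For $\lambda>0$ we have $\lambda v(0)=\Delta v(0)\ge0$ at the minimum. So $v\ge0$ and the representation theorem applies. The support spans $E_\lambda$ because $v\to\infty$, and $\int\xi\,d\mu_\lambda=\nabla v(0)=0$.

These two facts make $V_\lambda$ strictly convex with exponential growth on $E_\lambda$ for $\lambda>0$. The last assertion follows. ∎

## 3. The exponents

A *centred simplex* is a set of $d+1\ge2$ vectors that have sum zero and span a space of dimension $d$. Its proper subsets are linearly independent.

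In this section assume (II) and fix $\lambda>0$. Write $E=E_\lambda$ and $\mu=\mu_\lambda$, and let $S$ be the support of $\mu$. For a finite signed measure $\nu$ on $S$ put

$$b(\nu)=\int\xi\,d\nu,\qquad H_\nu=\int\xi\xi^Td\nu,\qquad \Gamma_k(\nu)=\int(\xi^TH_\nu^k\xi)\,\xi\,d\nu.$$

Call $\nu$ a *relation* if $b(\nu)=0$. For $y\in E$ let

$$\gamma(y)=\min\{\sigma(S):\sigma\ge0,\ b(\sigma)=y\}.$$

Since $0$ is interior to the convex hull of $S$ in $E$, the function $\gamma$ is finite, convex and positively homogeneous. Also $\gamma(y)\ge\|y\|/\sqrt\lambda$.

We now let the observations move far apart. The gradient of $V_\lambda$ maps $E$ bijectively onto $E$. So for $y\in E$ and a positive integer $K$, there is a unique $z\in E$ such that the measure $\nu_K(y)=K^{-1}e^{\xi^Tz}\mu(d\xi)$ satisfies $b(\nu_K(y))=y$. We call $z$ its parameter. All limits in $K$ in this section are taken along one fixed free ultrafilter, so that they can be taken simultaneously.

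**LEMMA 4.** *If $y_K\to y$ in $E$, then $\nu_K(y_K)$ converges weakly to a measure $\nu\ge0$ with $b(\nu)=y$ and $\nu(S)=\gamma(y)$. This measure is carried by a hyperplane $\{w^T\xi=1\}$. If $y=a\zeta$ with $a\ge0$ and $\zeta\in S$, then $\nu=a\delta_\zeta$.*

PROOF. Let $z_K$ be the parameters. If they have a finite limit, then $\nu=0$ and $y=0$. Otherwise $\|z_K\|\to\infty$ and $z_K/\|z_K\|\to v$ for a unit vector $v$. Put $w=v/\max_Sv^T\xi$.

By Laplace's method, the normalized measures converge to a probability measure on $\{w^T\xi=1\}$. The total masses therefore converge to $w^Ty$. This equals $\gamma(y)$, since $w^T\xi\le1$ on $S$.

If $y=a\zeta$, then $\nu(S)\le a$ and $a\lambda=\int\zeta^T\xi\,d\nu\le\lambda\nu(S)$. Equality forces $\nu=a\delta_\zeta$. ∎

Let $\mathcal B$ be the set of these limits. Then $b(\mathcal B)=E$, and $\mathcal B$ is closed under multiplication by $e^{\xi^Tu}$ for $u\in E$.

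**LEMMA 5.** *Let $\nu_1,\nu_2\in\mathcal B$, $\zeta\in S$ and $a\ge0$. If $\nu=\nu_1+\nu_2+a\delta_\zeta$ is a relation, then $\Gamma_k(\nu)=0$ for all $k\ge0$.*

PROOF. Write $\nu_i=\lim\nu_K(y_{i,K})$ for $i=1,2$. Put $y_{3,K}=-y_{1,K}-y_{2,K}$, and $y_{i,K}=0$ for $3<i\le N$. By Lemma 4 the relations $\nu^K=\sum_i\nu_K(y_{i,K})$ converge to $\nu$.

Choose $z_i\in\mathbb R^n$ whose orthogonal projection on $E$ is the parameter of $\nu_K(y_{i,K})$, and whose orthogonal projections on the other summands vanish. Then $\nabla V(z_i)=Ky_{i,K}$, so (2.1) applies. Also,

$$\Psi_z(u)=\mathrm{const}+K\int e^{\xi^Tu}d\nu^K+N(V-V_\lambda)(u).$$

Hence, locally uniformly in $x$,

$$\psi_K(x):=\Psi_z(x/\sqrt K)-\Psi_z(0)=\tfrac12x^TH_{\nu^K}x+\frac1{6\sqrt K}\int(\xi^Tx)^3d\nu^K+O(K^{-1}).$$

The functions $3\sqrt K\,(e^{-\psi_K(-x)}-e^{-\psi_K(x)})$ are balanced about $0$. So is their limit, $e^{-x^TH_\nu x/2}\int(\xi^Tx)^3d\nu$.

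Multiply the limit by $xe^{-t\|x\|^2/2}$ and integrate. For $Z\sim N(0,\Sigma)$ we have $\mathrm E[Z(\xi^TZ)^3]=3(\xi^T\Sigma\xi)\Sigma\xi$. Therefore

$$\int\big(\xi^T(H_\nu+tI)^{-1}\xi\big)\,\xi\,d\nu=0\qquad(t>0).$$

Expansion in powers of $1/t$ gives the result. ∎

**LEMMA 6.** *Each $\sigma\in\mathcal B$ has linearly independent support. Every non-negative finite measure with that same support belongs to $\mathcal B$.*

PROOF. Let $\sigma\ne0$ have support $F\subset\{w^T\xi=1\}$, and let $L$ be the span of $F$. Then $H_\sigma$ is invertible on $L$. Choose $\sigma'\in\mathcal B$ with $b(\sigma')=-b(\sigma)$ and put $\nu=\sigma+\sigma'$.

Lemma 5 gives $\Gamma_1(\nu)=0$. Hence, for any signed measure $\tau$ on $F$,

$$w^T\Gamma_1(\nu+\tau)=\int\xi^TB\xi\,d\tau+\operatorname{tr}H_\tau^2,\qquad B=\int(1+w^T\xi)\,\xi\xi^Td\nu. \tag{3.1}$$

Fix $\zeta\in F$. By the inverse function theorem there is a smooth curve $u(a)\in L$, defined for small $a$, with

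$$u(0)=0,\qquad b(e^{\xi^Tu(a)}\sigma)=b(\sigma)-a\zeta,\qquad u'(0)=-H_\sigma^{-1}\zeta.$$

The measure $\tau_a=(e^{\xi^Tu(a)}-1)\sigma+a\delta_\zeta$ is a relation. By Lemma 5, (3.1) vanishes at $\tau=\tau_a$ for small $a\ge0$. Differentiating at $a=0$ gives

$$\zeta^TB\zeta=\int(\xi^TB\xi)\,\xi^TH_\sigma^{-1}\zeta\,d\sigma(\xi).$$

This holds for every $\zeta\in F$, so $\xi^TB\xi$ agrees on $F$ with a linear function. Its integral against the relation $\tau_a$ is therefore zero, and (3.1) yields $H_{\tau_a}=0$. Differentiating this identity at $a=0$ gives

$$\zeta\zeta^T=\int\xi\xi^T(\xi^TH_\sigma^{-1}\zeta)\,d\sigma(\xi)\qquad(\zeta\in F).$$

Thus the restrictions of linear functions to $F$ form an algebra, of dimension $\dim L$. It contains the constants and separates points, so it interpolates arbitrary values on finite subsets of $F$. Hence $|F|\le\dim L$, and $F$ is independent.

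Now $e^{\xi^Tu}$ can be made equal to any positive function on $F$, which proves the second assertion. ∎

**LEMMA 7.** *Let $F_1,F_2$ be supports of members of $\mathcal B$, and let $\zeta\in S$. Suppose $A=F_1\cup F_2\cup\{\zeta\}$ carries a relation that is positive at every point. Then $A$ is a disjoint union of centred simplices, and the relations on $A$ are exactly the measures that are constant on each simplex.*

PROOF. By Lemmas 5 and 6, every $\Gamma_k$ vanishes on the strictly positive relations on $A$. These form a non-empty open subset of the space of relations on $A$, and $\Gamma_k$ is a polynomial. So $\Gamma_k$ vanishes on all relations on $A$.

Let $C\subset A$ be a circuit, that is, a minimal dependent set. It carries a non-zero relation $\nu=(\nu_\xi)$, unique up to scale and with no zero entries. Let $L$ be the span of $C$ and put $H=H_\nu$. For $v\in L$, we have $Hv=0$ exactly when $(\nu_\xi\,\xi^Tv)$ is a relation, that is, when $\xi^Tv$ is constant on $C$.

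Suppose $\sum\nu_\xi=0$. Then some $w$ satisfies $w^T\xi=1$ on $C$, and $0=w^T\Gamma_1(\nu)=\operatorname{tr}H^2$. Every linear function is then constant on $C$. This is impossible, since $|C|\ge2$.

We may therefore take $\sum\nu_\xi=1$. A linear function constant on $C$ must now vanish on $C$, so $H$ is invertible on $L$. For fixed $\xi\in C$, the weights $\nu_\eta\,\eta^TH^{-1}\xi-1_{\{\eta=\xi\}}$, $\eta\in C$, form a relation of total mass $-1$. That relation is $-\nu$, and so $\nu_\xi\,\xi^TH^{-1}\xi=1-\nu_\xi$. Since $H^{-1}$ is a polynomial in $H$ on $L$, the vanishing of the $\Gamma_k(\nu)$ gives

$$0=\sum_C\nu_\xi(\xi^TH^{-1}\xi)\,\xi=\sum_C(1-\nu_\xi)\,\xi=\sum_C\xi.$$

Thus every circuit is a centred simplex.

Let $C\ne C'$ be circuits. Among the non-zero relations whose non-zero entries agree in sign with $1_C-1_{C'}$, take one of minimal support. That support is a circuit. Otherwise, subtracting a suitable multiple of a relation with smaller support would remove an entry without reversing any sign. A circuit relation has constant sign, so this circuit lies in $C\setminus C'$ or in $C'\setminus C$. By the minimality of $C$ and $C'$, it follows that $C\cap C'=\emptyset$.

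Circuit relations span all relations, and some relation has full support. So the circuits partition $A$, and the lemma follows. ∎

**THEOREM 1.** *Under (II), $S$ is a finite union of centred simplices whose spans form a direct sum. The measure $\mu$ is constant on each simplex.*

PROOF. We first show that $S$ is finite. Let $\gamma$ be differentiable at $-y$, with gradient $w$, and let $\zeta\in S$. Fix $\nu_1\in\mathcal B$ with $b(\nu_1)=y$. For $\varepsilon>0$ choose $\nu_2\in\mathcal B$ with $b(\nu_2)=-y-\varepsilon\zeta$.

Lemma 7 applies to the support of the relation $\nu_1+\nu_2+\varepsilon\delta_\zeta$. Each simplex there contains a point outside the support of $\nu_2$, because that support is independent. So the constant value on each simplex is the mass of an atom of $\nu_1+\varepsilon\delta_\zeta$. Computing the total mass in two ways gives

$$\gamma(y)+\gamma(-y-\varepsilon\zeta)+\varepsilon=\alpha+k\varepsilon,$$

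where $k$ is an integer and $(\alpha,k)$ lies in a finite set not depending on $\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence on which $(\alpha,k)$ is constant. This gives $1-w^T\zeta=k$.

Thus every gradient of $\gamma$ takes integer values on $S$. The gradients span $E$, since otherwise the Lipschitz function $\gamma$ would be constant along a line. So the bounded set $S$ lies in a lattice and is finite.

Now choose $y$ outside every proper subspace of $E$ spanned by a subset of $S$. Take $\nu_1,\nu_2\in\mathcal B$ with $b(\nu_1)=y=-b(\nu_2)$, and let $F_1,F_2$ be their supports. Then $F_1$ is a basis of $E$.

Suppose $\zeta\in S\setminus(F_1\cup F_2)$. Expanding $\zeta$ in this basis, we can perturb $\nu_1+\nu_2$ to a strictly positive relation on $F_1\cup F_2\cup\{\zeta\}$. By Lemma 7, $\nu_1+\nu_2$ is constant on the simplex containing $\zeta$. This is impossible, since on that set it vanishes only at $\zeta$.

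Hence $S=F_1\cup F_2$, and Lemma 7 applies to $S$. Finally, $\mu$ is itself a relation. ∎

## 4. Bayes estimators

Let $Q$ be positive semidefinite, and let $S_1,\dots,S_m$ ($m\ge0$) be centred simplices with

$$\mathbb R^n=\operatorname{range}Q\oplus\operatorname{span}S_1\oplus\dots\oplus\operatorname{span}S_m. \tag{4.1}$$

The sum need not be orthogonal. Consider

$$V(x)=\mathrm{const}+\tfrac12x^TQx+\sum_{j=1}^mc_j\Phi_j(x),\qquad \Phi_j(x)=\sum_{\xi\in S_j}e^{\xi^Tx},\quad c_j>0. \tag{4.2}$$

Let $G$ be the group of orthogonal matrices that commute with $Q$ and map each $S_j$ onto itself.

For a sample $z$ with mean $\bar z$, put $T_\xi=\sum_ie^{\xi^Tz_i}$. Let $t_j$ be the geometric mean of the $T_\xi$ over $\xi\in S_j$. The equations

$$Q\hat\theta=Q\bar z,\qquad \xi^T\hat\theta=\log(T_\xi/t_j)\quad(\xi\in S_j,\ 1\le j\le m) \tag{4.3}$$

have a unique solution $\hat\theta$. This follows from (4.1), because both sides of the second equation sum to zero over $S_j$. By substitution, the posterior density of $u=\hat\theta-\theta$ is proportional to

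$$\exp\Big(-\frac N2u^TQu-\sum_jc_jt_j\Phi_j(u)\Big). \tag{4.4}$$

**THEOREM 2.** *Let $f$ satisfy (1.2) and be translated to have its maximum at $0$. Then (I), (II) and the following condition are equivalent.*

**(III)** *$V$ has the form (4.1)–(4.2), and $G$ is transitive on each $S_j$.*

*When they hold, (4.3) is the Bayes estimator under the flat prior common to all $W$ of finite risk.*

PROOF. Lemma 3 shows that (I) implies (II).

Assume (II). Lemma 3 and Theorem 1 give (4.1) and (4.2), with each $S_j$ on a sphere about $0$. For every sample of size $N$, the function (4.4) is balanced about its only critical point, which is $0$.

Take $z_2=\dots=z_N=0$. Then $t_j$ is a continuous function of the orthogonal projection of $z_1$ on $\operatorname{span}S_j$. It equals $N$ at $0$ and is unbounded. By (4.1), the vector $(t_1,\dots,t_m)$ therefore takes every value in $(N,\infty)^m$.

On each sphere the balance integral is an entire function of the $t_j$, so it vanishes identically. Differentiating at $t_1=\dots=t_m=0$ shows that every function $e^{-Nu^TQu/2}\prod_j\Phi_j(u)^{k_j}$ is balanced about $0$. Theorem A.1, with $B=NQ$, gives (III).

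Assume (III). The function (4.4) is $G$-invariant, so its balance integral $\beta(r)$ is fixed by $G$. It suffices to show that the Haar average $P$ of the matrices in $G$ is zero.

By transitivity, $P\xi=0$ for $\xi\in\bigcup S_j$. Since $P$ commutes with $Q$, it vanishes on the span $L$ of all the vectors $Q^k\xi$, $k\ge0$. The map equal to $I$ on $L$ and to $-I$ on $L^\perp$ belongs to $G$, so $P$ also vanishes on $L^\perp$. Lemma 1 now gives (I) and the last assertion. ∎

The number three in (II) cannot be lowered. If $V$ is even, then $\Psi_{(z_1,z_2)}$ is symmetric about $-(z_1+z_2)/2$. So $V(x)=\|x\|^4$, which is strictly convex and superlinear, gives a $2$-universal density not of the form (4.2).

**COROLLARY 1.** *Under (III), a Bayes estimator common to all $W$ of finite risk also exists for each proper prior with density proportional to*

$$\exp\Big(-\frac s2(\theta-\theta_0)^TQ(\theta-\theta_0)-\sum_{\xi\in\bigcup S_j}d_\xi e^{-\xi^T\theta}\Big),\qquad s>0,\ d_\xi>0.$$

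*If some $S_j$ has at least three points, then no posterior, under these priors or the flat prior, is centrally symmetric.*

PROOF. After recentring as in (4.3), the posterior again has the form (4.4), with other positive coefficients. So it is $G$-invariant and balanced. A centre of symmetry would have to be its mode $0$. Linear independence of exponentials would then give $\bigcup S_j=-\bigcup S_j$. By (4.1), this forces each $S_j$ to be a pair $\{\xi,-\xi\}$. ∎

## 5. Applications

In the plane, Theorem 2 leaves exactly four types of $V$, up to translation and additive constants:

1. a positive definite quadratic form;
2. $(v^Tx)^2+c\cosh(\xi^Tx)$, with $v,\xi$ independent;
3. $c_1\cosh(\xi_1^Tx)+c_2\cosh(\xi_2^Tx)$, with $\xi_1,\xi_2$ independent;
4. $c\sum_{v=0}^2e^{\xi_v^Tx}$, with $\xi_0,\xi_1,\xi_2$ an equilateral triangle centred at $0$.

In higher dimensions the simplices need not be regular. In $\mathbb R^3$ one may take the four points $(\pm a_1,\pm a_2,\pm a_3)$ with an even number of minus signs, for any positive $a_i$. The vertex-transitive simplices are exactly those whose facets are all congruent (Edmonds [2]).

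The next result shows that no fixed list of even power losses detects universality in all dimensions.

**THEOREM 3.** *For every even $n\ge6$ there is a strictly log-concave density satisfying (1.2) with the following properties. For every sample of every size, the flat prior Bayes estimates under*

$$\|\theta-a\|^2,\ \|\theta-a\|^4,\ \dots,\ \|\theta-a\|^n$$

*coincide. Yet the density is not $N$-universal for any $N\ge3$.*

PROOF. Write $n=2d+2$. Let $A$ be the adjacency matrix of the disjoint union of two cycles, of lengths $d+1$ and $d+2$. Identify $\mathbb R^n$ isometrically with the space $\{y\in\mathbb R^{n+1}:\sum y_v=0\}$, normed by $\|y\|^2=y^T(3I+A)y$. The coordinate functionals form a centred simplex, so $V(y)=\sum_v(e^{y_v}-1)$ has the form (4.2) with $Q=0$.

An element of $G$ permutes the coordinates. Since $\|e_u-e_v\|^2=6-2A_{uv}$ for $u\ne v$, the permutation is an automorphism of the graph. So $G$ is not transitive. The exponents in (4.2) are determined by $V$, so (III) fails. As $V$ is strictly convex and superlinear, Theorem 2 gives the last assertion.

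By (4.4), the coordinates of $Y=\hat\theta-\theta$ are exchangeable under the posterior. By (1.1), we need $\mathrm E[Y\|Y\|^{2k}]=0$ for $0\le k\le d$. As $\sum Y_v=0$, it is enough to show that

$$\mathrm E\Big[Y_v\Big(\sum_uY_u^2\Big)^i(Y^TAY)^j\Big]\qquad(j\le d)$$

does not depend on $v$.

Expand the last factor. The result is a sum over maps from the labels $0,1,1',\dots,j,j'$ to the vertices, sending $0$ to $v$ and each pair $l,l'$ to adjacent vertices. By exchangeability, a term depends only on which labels have equal images. By Möbius inversion, it suffices to show that the number of such maps constant on the blocks of a given partition of the labels does not depend on $v$.

These maps are the homomorphisms from a rooted multigraph with at most $d$ edges that send the root to $v$. Components not containing the root contribute a factor independent of $v$. A cycle in the root component has length at most $d$, so its image cannot wind around either target cycle. The homomorphisms of that component therefore lift uniquely to rooted homomorphisms into the infinite path. Their number is the same for every $v$.

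Thus $\hat\theta$ is Bayes for each listed loss. It is the only Bayes estimate, since these losses are strictly convex. ∎

## Appendix

We prove here the result that gave transitivity in Theorem 2. It recovers the symmetry of the steps of a random walk from the fact that its endpoint has mean zero given its length.

**THEOREM A.1.** *Let $B$ be positive semidefinite. Let $S_1,\dots,S_m$ be centred simplices, each on a sphere about $0$, and define $\Phi_j$ as in (4.2). Suppose $e^{-x^TBx/2}\prod_j\Phi_j(x)^{k_j}$ is balanced about $0$ for all integers $k_j\ge0$. Then the group $G$ of orthogonal matrices commuting with $B$ and preserving every $S_j$ is transitive on each $S_j$.*

PROOF. Let $\langle x,y\rangle$ denote the rational function $t\mapsto x^T(B+tI)^{-1}y$. It determines $x^T\Pi y$ for each spectral projection $\Pi$ of $B$, and hence also $x^Ty$. Write $\mathrm{Gr}(v_1,\dots,v_l)$ for the array $(\langle v_i,v_{i'}\rangle)$. Two tuples with the same array differ by an orthogonal matrix commuting with $B$, as one sees by treating each eigenspace separately.

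A *word of type* $k=(k_1,\dots,k_m)$ consists of a sequence of $k_j$ letters from $S_j$, for each $j$. Let $s$ denote the sum of all its letters. We claim that for all $l\ge0$, all indices $j_1,\dots,j_l$, all types $k$ and all arrays $\Theta$,

$$\sum s\,1\{\mathrm{Gr}(\xi_1,\dots,\xi_l,s)=\Theta\}=0. \tag{A.1}$$

The sum runs over $\xi_i\in S_{j_i}$ and over the words of type $k$.

For $l=0$, integrate the balanced function against $xe^{-t\|x\|^2/2}$ and cancel the common invertible factor. This gives $\sum s\,e^{\langle s,s\rangle/2}=0$ for $t>0$. Exponentials of distinct rational functions vanishing at infinity are linearly independent over the rational functions. Indeed, divide a shortest dependence by one of its terms and differentiate. This makes $e^g$ rational for some rational $g$ with a pole, which is impossible. So (A.1) holds for $l=0$.

Assume (A.1) for $l$, and abbreviate $\boldsymbol\xi=(\xi_1,\dots,\xi_l)$. Fix $j=j_{l+1}$ and the $k_i$ with $i\ne j$, and let $K=k_j$ vary. For $\eta\in S_j$ put $D=s-K\eta$, and define

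$$P(K)=\sum s\,1\{\mathrm{Gr}(\boldsymbol\xi,\eta,D)=\Theta\},$$

where the sum now also runs over $\eta$. For fixed $K$, the arrays $\mathrm{Gr}(\boldsymbol\xi,\eta,D)$ and $\mathrm{Gr}(\boldsymbol\xi,\eta,s)$ determine each other. So it suffices to prove $P(K)=0$ for all $K\ge0$ and all $\Theta$. We may assume that $\Theta$ occurs for some $K$.

First, $P$ is a polynomial. Delete the letters equal to $\eta$ from the $j$th sequence, and suppose $p$ letters remain. The vector $D$ depends only on $\eta$ and the shortened word. Since $S_j$ lies on a sphere, $\eta^TD\le C-cp$ for constants $C$ and $c>0$. The array $\Theta$ fixes $\eta^TD$, so $p$ is bounded. Each shortened word comes from $\binom Kp$ words, each with $s=K\eta+D$. Hence $P(K)$ is given by one polynomial for all $K\ge0$.

Next, $P(K)=0$ for large $K$. Let $\Theta_K$ be the array of $(\boldsymbol\xi,K\eta+D)$ computed from $\Theta$ by bilinearity, and consider any term of (A.1) with array $\Theta_K$. If $\rho$ is the radius of $S_j$, then $\|s\|^2=K^2\rho^2+O(K)$. Let $s_j$ be the sum of the $j$th sequence, and $n_\eta$ the multiplicity of $\eta$ in it. As $s-s_j$ is bounded,

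$$\tfrac12\sum_{\eta,\eta'}n_\eta n_{\eta'}\|\eta-\eta'\|^2=K^2\rho^2-\|s_j\|^2=O(K).$$

The most frequent letter $\eta$ has $n_\eta\ge K/|S_j|$, so $K-n_\eta$ is bounded. With this $\eta$, the triple $(\boldsymbol\xi,\eta,D)$ lies in a finite set independent of $K$.

For each triple in that set, $\mathrm{Gr}(\boldsymbol\xi,K\eta+D)$ is a polynomial in $K$ whose coefficients determine $\mathrm{Gr}(\boldsymbol\xi,\eta,D)$. For large $K$, it therefore equals $\Theta_K$ only if $\mathrm{Gr}(\boldsymbol\xi,\eta,D)=\Theta$. Conversely, each term of $P(K)$ has $\mathrm{Gr}(\boldsymbol\xi,s)=\Theta_K$, and for large $K$ its $\eta$ is the unique most frequent letter.

So for large $K$, $P(K)$ is the sum (A.1) with array $\Theta_K$, and this is zero. The polynomial $P$ vanishes identically, which proves the claim.

Finally, fix $j$ and $\zeta\in S_j$. Let $\boldsymbol\xi^0$ list all the points of $S_1,\dots,S_m$. Apply (A.1) with the corresponding indices, with words consisting of one letter from $S_j$, and with $\Theta=\mathrm{Gr}(\boldsymbol\xi^0,\zeta)$.

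Each contributing tuple is the image of $(\boldsymbol\xi^0,\zeta)$ under an orthogonal matrix commuting with $B$. That matrix maps every $S_i$ into itself, so it lies in $G$. Thus a non-empty sum of points of the orbit $G\zeta$ vanishes. Proper subsets of $S_j$ are linearly independent, so $G\zeta=S_j$. ∎

## References

[1] Caffarelli, L. A. and Littman, W. (1982). Representation formulas for solutions to $\Delta u-u=0$ in $\mathbb R^n$, *Studies in Partial Differential Equations*, MAA Stud. Math., **23**, 249–263.

[2] Edmonds, A. L. (2005). The geometry of an equifacetal simplex, *Mathematika*, **52**, 31–45.

[3] Magnanini, R. and Sakaguchi, S. (1997). The spatial critical points not moving along the heat flow, *J. Anal. Math.*, **71**, 237–261.

[4] Rukhin, A. L. (1974). Strongly symmetric families and statistical analysis of their parameters (in Russian), *Zap. Nauchn. Sem. LOMI*, **43**, 59–87.

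[5] Rukhin, A. L. (1978). Universal Bayes estimators, *Ann. Statist.*, **6**, 1345–1351.

[6] Rukhin, A. L. (1984). Universal estimators of a vector parameter, *J. Multivariate Anal.*, **14**, 135–154.

[7] Umbach, D. (1981). Bayes estimation with spherically symmetric, convex loss, *Ann. Inst. Statist. Math.*, **33**, Part A, 81–90.
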